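\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theoremintro}{Theorem}
\renewcommand{\thetheoremintro}{\Alph{theoremintro}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{\sc Remark}
\newtheorem{example}{\sc Example}
\newtheorem*{notation}{\sc Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Sh}{\mathcal{S}}
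\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\eps}{\varepsilon}

\title{The linear classes of cooperative games: \\ classification, completeness and growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Laplace Mermoud and Roca i Lucio showed that cooperative games form a linear operad, generated by the $2$-player bargaining and dictator games. We ask what is generated when the bargaining game is replaced by other games. Call a linear suboperad a linear class if it is stable under adding and deleting null players. We classify all linear classes: they correspond to sequences of spaces of polynomials in one variable which are compatible with products and derivatives. We list the maximal ones, which gives an analogue of Post's completeness theorem for cooperative games. We also prove an analogue of Lagrange's theorem: the ratio of the dimensions of two nested linear classes converges to the index of their groups of affine symmetries. For instance, if a normalized game on at least two players has a non-zero top dividend and $m$ affine symmetries, then its iterated compositions span asymptotically a fraction $1/m$ of all games, even when null players cannot be deleted. Finally, we determine the symmetric linear values which extend the usual value of additive games and commute with composition on a given linear class. The largest linear class on which the Shapley value does so is also the largest one which is not finitely generated.
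\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

\subsection*{The composition of cooperative games}
A player in a cooperative game often stands for a committee, whose decision is the outcome of another game. Substituting the second game into the first gives a compound game. This construction was studied by Shapley for simple games and by Owen for normalized games \cite{Owe64, Owe72}. Laplace Mermoud and Roca i Lucio extended it in \cite{LMRL} to bilinear operations on all games, which make the spaces $\G(n)$ of $n$-player games into an operad $\G$. They identified $\G$ with the operad of commutative trialgebras of Vallette \cite{Val07}. It follows that every game is a linear combination of iterated compositions of the $2$-player bargaining and dictator games. They also checked that a number of familiar families of games are suboperads.

\medskip

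This raises a question. \emph{What are the linear combinations of iterated compositions of other games?} Can one, for instance, obtain the $3$-player majority game from the $5$-player one? The answer is no, and the obstruction is that the reliability polynomial of the latter fixes the point $(3+\sqrt{21})/6$, which lies outside $[0,1]$. The goal of this paper is to find all obstructions of this kind.

\subsection*{The classification of linear classes}
We call \emph{linear class} a linear suboperad of $\G$ which is stable under adding and deleting null players. This amounts to working in an infinite universe of players, as in \cite{Sha53}. Families which are not vector spaces, such as convex or balanced games, enter our results only through the linear classes that they generate.

\medskip

We identify a game with its multilinear extension $f$, and we write $\eps(f)$ for the worth of the grand coalition. To each coalition $A$ we attach the \emph{interaction polynomial} $I_Af(t) = (\partial_A f)(t,\ldots,t)$, and we set $\Delta f = I_\emptyset f - \eps(f)t$.

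\begin{theoremintro}[Theorem \ref{thm: classification}]
The lattice of linear classes is isomorphic to the lattice of sequences $(V_k)_{k \geq 0}$ of subspaces of $\R[t]$ such that
\[
V_0 \subseteq t(1-t)\R[t]~, \qquad 1 \in V_1~, \qquad V_k' \subseteq V_{k+1}~, \qquad V_kV_l \subseteq V_{k+l-1} \quad (k+l \geq 1)~.
\]
The class attached to such a sequence consists of the games $f$ with $\Delta f \in V_0$ and $I_Af \in V_{|A|}$ for all $A \neq \emptyset$.
\end{theoremintro}

We know of no earlier classification of suboperads of $\G$. The proof uses the decomposition of $\G(n)$ under the symmetric group, which was brought into game theory in \cite{KW85, HJS07}. Its purely linear step, Proposition \ref{prop: reconstruction}, is an explicit form, for partitions with one row, of the quiver description of FI-modules up to torsion due to Sam and Snowden \cite{SS16}.

\subsection*{Complete families of games}
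Post \cite{Pos41} proved that a family of Boolean functions generates all of them if and only if it is contained in none of five classes. His setting allows repeated variables and no linear combinations, while ours does the opposite. We obtain the following list.

\begin{theoremintro}[Theorem \ref{thm: completeness}]
A family of games generates $\G$ as a linear class if and only if it is contained in none of the following classes, which are exactly the maximal ones.
\begin{enumerate}
\item For each $c \in \C$, the games such that the polynomial $\Delta f/(t(1-t))$ vanishes at $c$.
\item The games such that $v(\{i,j\}) = v(\{i\}) + v(\{j\})$ for all $i \neq j$.
\item The duals of the games in \textup{(2)}.
\item The games such that $v(\{i\}) = v(N) - v(N \setminus \{i\})$ for all $i$.
\end{enumerate}
\end{theoremintro}

\subsection*{Symmetries and growth}
Linear classes form a continuum, but their possible sizes are very restricted. Let $\Aff(\PP)$ be the group of affine bijections of the complex line which commute with the multilinear extensions of all the normalized games of $\PP$.

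\begin{theoremintro}[Theorems \ref{thm: growth} and \ref{thm: Lagrange}]
If $\PP_1 \subseteq \PP_2$ are linear classes, then
\[
\lim_{n \to \infty} \frac{\dim \PP_2(n)}{\dim \PP_1(n)} = [\Aff(\PP_1) : \Aff(\PP_2)] \in \{1,2,\ldots,\infty\}~.
\]
Moreover, let $\QQ$ be any linear suboperad which contains the additive games and, for some $n_0$, an $n_0$-player game of degree greater than $(n_0+1)/2$. Then $\Aff(\QQ)$ is cyclic of some finite order $m$, and $\dim \QQ(n) = 2^n/m + O(\lambda^n)$ for some $\lambda < 2$.
\end{theoremintro}

The second statement does not require that null players can be deleted, and its degree threshold is sharp. The closest result that we know comes from the theory of polynomial identities. Giambruno, Mishchenko and Zaicev \cite{GMZ07} showed that the codimensions of a two-dimensional algebra with one binary product are either at most $n+1$ or have exponential growth rate $2$. The numbers $\dim \QQ(n)$ are the codimensions of particular two-dimensional algebras with operations of arbitrary arity, and for these we obtain the leading constant and an exponentially smaller error term.

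\subsection*{Aggregation of values}
Shapley's aggregation problem, recalled in \cite{LMRL}, asks how solution concepts behave under composition. It is well known that the Shapley value is not compatible with it. Weaker composition axioms were used by Owen \cite{Owe78} and Haimanko \cite{Hai19} to characterize the Banzhaf index, on all games or on simple games. We let the domain vary instead. Theorem \ref{thm: values} determines, on every linear class, the morphisms of operads to the additive games which fix the additive games. For the Shapley value, the problem turns out to be tied to finite generation.

\begin{theoremintro}[Theorem \ref{thm: Shapley}]
The games such that $I_{\{i\}}f$ is constant for every player $i$ form a linear class $\Sh$, of codimension $(n-1)^2$ in $\G(n)$. It is the largest linear class on which the Shapley value is a morphism of operads. It is not finitely generated, and every linear class which is not contained in it is finitely generated.
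\end{theoremintro}

As a vector space, $\Sh(n)$ is the sum of the additive games and of the common kernel of all semivalues. This kernel was described by Amer, Derks and Gim\'enez \cite{ADG03}, see also \cite{Fri26}.

\section{Recollections on cooperative games and on the symmetric groups}

In this section, we write the operad of games in terms of polynomials and we recall the form of Schur--Weyl duality that is used throughout.

\subsection{Games as multilinear polynomials}
Let $\M(n)$ be the space of real polynomials in $x_1,\ldots,x_n$ of degree at most one in each variable, and let $\M = \bigcup_n \M(n)$. The group $\Sy_\infty = \bigcup_n \Sy_n$ acts on $\M$. A \emph{game} on $N = [n] = \{1,\ldots,n\}$ is a real function $v$ on the subsets of $N$ with $v(\emptyset) = 0$. We identify it with its multilinear extension \cite{Owe72}, that is, with the unique $f \in \M(n)$ whose value at the indicator vector of $S$ is $v(S)$. The coefficients of $f$ are the \emph{dividends} of the game. Thus
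\[
\G(n) = \{f \in \M(n) \mid f(0) = 0\}~, \qquad \eps(f) = f(1,\ldots,1) = v(N)~.
\]
The game is \emph{normalized} if $\eps(f) = 1$, and \emph{additive} if $f$ is linear. The inclusion $\G(n) \subset \G(n+1)$ adds a null player. If $f$ and $g$ have disjoint sets of players, the partial composition of \cite{LMRL} reads
\begin{equation}\label{eq: composition}
f \circ_i g = \eps(g)\, f|_{x_i = 0} + g\, \partial_i f = \eps(g) f + \big(g - \eps(g)x_i\big)\, \partial_i f~.
\end{equation}
When $g$ is normalized, this is the substitution of $g$ for $x_i$. Suboperads always contain the unit $x_1 \in \G(1)$.

\begin{definition}[Interaction polynomials]
For $f \in \M$ and a finite set $A$ of players, let $\partial_A = \prod_{a \in A}\partial_a$ and $I_Af(t) = (\partial_Af)(t,t,\ldots)$. For a game $f$, we set
\[
\Delta f = I_\emptyset f - \eps(f)t~, \qquad \rho_f = \frac{\Delta f}{t(1-t)}~.
\]
\end{definition}

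Since $\Delta f$ vanishes at $0$ and $1$, $\rho_f$ is a polynomial. For $0 < t < 1$, the numbers $I_Af(t)$ are weighted Banzhaf interaction indices \cite{MM11}. We abbreviate $I_{\{i\}}$ and $I_{\{i,j\}}$ to $I_i$ and $I_{ij}$. If $f$ involves only variables in a set $X$ and $g$ involves none of them, then
\begin{equation}\label{eq: rules}
(I_Af)' = \sum_{j \notin A} I_{A \cup \{j\}}f~, \qquad I_A(fg) = I_{A \cap X}f \cdot I_{A \setminus X}\,g~.
\end{equation}

\begin{notation}
For $V \subseteq \R[t]$, we denote by $V'$ the set of derivatives of its elements, and by $V^{\leq e}$ the set of its elements of degree at most $e$. If $\deg p \leq e$, the \emph{polarization} of $p$ in $e$ variables is the unique symmetric multilinear polynomial $\tilde p$ in these variables with $\tilde p(t,\ldots,t) = p(t)$. By \eqref{eq: rules}, $I_A\tilde p$ is a scalar multiple of the derivative $p^{(|A|)}$.
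\end{notation}

\subsection{Schur--Weyl duality}
Let $E = \R x \oplus \R y$. Setting $y = 1$ identifies $E^{\otimes n}$ with $\M(n)$, and binary forms of degree $e$ with $\R[t]^{\leq e}$. So $\SL_2 = \SL(E)$ acts on these spaces. Schur--Weyl duality \cite[Lecture 6]{FH91} gives an isomorphism of $\Sy_n \times \SL_2$-modules
\[
\M(n) \cong \bigoplus_{0 \leq k \leq n/2} W_{n,k} \otimes \R[t]^{\leq n-2k}~, \qquad w_{n,k} := \dim W_{n,k} = \binom{n}{k} - \binom{n}{k-1}~.
\]
Here $W_{n,k}$ is the representation of shape $(n-k,k)$. For each of the two groups, the factors which appear are absolutely irreducible and pairwise non-isomorphic. For $f \in \M(n)$ and $p \in \R[t]^{\leq n-2k}$, we set
\[
\kappa_k(f) = \Big(\prod_{j=1}^k (\partial_{2j-1} - \partial_{2j})f\Big)(t,\ldots,t)~, \qquad
\iota_{n,k}(p) = \prod_{j=1}^k (x_{2j-1} - x_{2j}) \cdot \tilde p(x_{2k+1},\ldots,x_n)~.
\]
The map $\kappa_k$ applies the determinant to $k$ pairs of tensor factors and multiplies the remaining factors. The map $\iota_{n,k}$ tensors a symmetric tensor with $k$ copies of $x \otimes y - y \otimes x$. Both are therefore $\SL_2$-equivariant, and $\kappa_k\iota_{n,k} = 2^k\,\mathrm{id}$.

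\begin{lemma}\label{lemma: Schur-Weyl}
Let $U \subseteq \M(n)$ be an $\Sy_n$-submodule, and set $U[k] = \kappa_k(U)$ for $k \leq n/2$.
\begin{enumerate}
\item We have $U = \bigoplus_k W_{n,k} \otimes U[k]$.
\item Every $\SL_2$-equivariant linear map $\M(n) \to \R[t]^{\leq n-2k}$ sends $U$ into $U[k]$.
\item An element $f \in \M(n)$ is in $U$ if and only if $\kappa_k(\sigma f) \in U[k]$ for all $k$ and all $\sigma \in \Sy_n$.
\item If $U \neq 0$, the largest degree of an element of $U$ is the maximum of $k + \deg p$ over all $k$ and all non-zero $p \in U[k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
As an $\Sy_n$-submodule, $U$ is of the form $\bigoplus_k W_{n,k} \otimes U_k$. By Schur's lemma, a map as in (2) is $\ell \otimes \mathrm{id}$ on the $k$-th summand, for some linear form $\ell$, and is zero on the others. For $\kappa_k$ we have $\ell \neq 0$. This proves (1) and (2), and also (3) because the translates of $\ell$ span the dual of $W_{n,k}$. Similarly $\iota_{n,k}(p) = w \otimes p$ for some $w \neq 0$. So $U$ is spanned by the translates of the polynomials $\iota_{n,k}(p)$ with $p \in U[k]$, and these have degree $k + \deg p$.
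\end{proof}

\section{The classification of linear classes}

We first show that a symmetric subspace of $\M$ is determined by its interaction polynomials. We then express stability under composition in terms of these polynomials.

\subsection{Symmetric spaces of multilinear polynomials}
For an $\Sy_\infty$-stable subspace $U \subseteq \M$, we write $U(n) = U \cap \M(n)$ and $U_k = \{I_{[k]}f \mid f \in U\}$.

\begin{proposition}\label{prop: reconstruction}
The map $U \mapsto (U_k)_{k \geq 0}$ is a bijection from the $\Sy_\infty$-stable subspaces of $\M$ to the sequences of subspaces of $\R[t]$ such that $U_k' \subseteq U_{k+1}$ for all $k$. Furthermore,
\[
U = \{f \in \M \mid I_Af \in U_{|A|} \text{ for all } A\} \qquad \text{and} \qquad U(n)[k] = U_k^{\leq n-2k}~.
\]
\end{proposition}

\begin{proof}
Let $U$ be stable. By symmetry, $U_k$ contains $I_Af$ whenever $f \in U$ and $|A| = k$. Hence $U_k' \subseteq U_{k+1}$ by \eqref{eq: rules}. The polynomial $\kappa_k(f)$ is a signed sum of polynomials $I_Af$ with $|A| = k$. Conversely, $I_Af = \kappa_k(\sigma f)$ as soon as $\sigma$ sends $A$ to $\{1,3,\ldots,2k-1\}$, and sends $k$ other variables, absent from $f$, to $\{2,4,\ldots,2k\}$. So $U_k$ is the increasing union of the spaces $U(n)[k]$.

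\medskip

Suppose that $f \in \M$ satisfies $I_Af \in U_{|A|}$ for all $A$. Only finitely many of these polynomials are non-zero. For $n$ large, $f$ thus lies in $\M(n)$ and each non-zero $I_Af$ lies in $U(n)[|A|]$. Then $\kappa_k(\sigma f) \in U(n)[k]$ for all $k$ and $\sigma$, and $f \in U$ by Lemma \ref{lemma: Schur-Weyl}(3). This proves the first formula and the injectivity.

\medskip

Now start from a sequence with $U_k' \subseteq U_{k+1}$, and define $U$ by the first formula. Let $p \in U_k^{\leq n-2k}$. The polynomial $I_A\iota_{n,k}(p)$ is zero unless $A$ contains exactly one element of each of the $k$ pairs. In that case, it is a multiple of $p^{(|A|-k)} \in U_{|A|}$. So $\iota_{n,k}(p) \in U(n)$, and therefore $p \in U(n)[k]$. This proves the second formula and, by taking the union over $n$, the surjectivity.
\end{proof}

\subsection{Linear classes and their profiles}

\begin{definition}[Linear class]
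A \emph{linear class} is a linear suboperad $\PP \subseteq \G$ such that $\PP(n+1) \cap \G(n) = \PP(n)$ for all $n \geq 1$. The linear class \emph{generated} by a family of games is the smallest one which contains it.
\end{definition}

We view a linear class as the subspace $\bigcup_n \PP(n)$ of $\M$. Linear classes are then the $\Sy_\infty$-stable spaces of games which contain $x_1$ and are closed under \eqref{eq: composition}. In particular, they contain the additive games. We write $\PP^\circ = \PP \cap \ker \eps$.

\begin{definition}[Profile]
A \emph{profile} is a sequence $V = (V_k)_{k \geq 0}$ of subspaces of $\R[t]$ such that:
\begin{enumerate}
\item[(P1)] $V_0 \subseteq t(1-t)\R[t]$ and $1 \in V_1$;
\item[(P2)] $V_k' \subseteq V_{k+1}$ for all $k$;
\item[(P3)] $V_kV_l \subseteq V_{k+l-1}$ whenever $k + l \geq 1$.
\end{enumerate}
We denote by $\PP_V$ the space of games $f$ such that $\Delta f \in V_0$ and $I_Af \in V_{|A|}$ for all $A \neq \emptyset$.
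\end{definition}

\begin{theorem}\label{thm: classification}
The map $V \mapsto \PP_V$ is an isomorphism from the lattice of profiles to the lattice of linear classes. Its inverse is given by $V_k = \{I_{[k]}f \mid f \in \PP^\circ\}$, and we have
\begin{equation}\label{eq: dimension}
\dim \PP_V(n) = 1 + \sum_{0 \leq k \leq n/2} w_{n,k} \dim V_k^{\leq n-2k}~.
\end{equation}
\end{theorem}

\begin{proof}
An $\Sy_\infty$-stable space of games $\PP$ which contains $x_1$ splits as $\R x_1 \oplus \PP^\circ$. It therefore amounts to a stable subspace $\PP^\circ \subseteq \M$ which contains $x_1 - x_2$ and whose elements vanish at $(0,0,\ldots)$ and $(1,1,\ldots)$. By Proposition \ref{prop: reconstruction}, these subspaces correspond to the sequences $V$ satisfying (P1) and (P2). The correspondence preserves inclusions in both directions, and $\PP = \PP_V$. Formula \eqref{eq: dimension} follows from Lemma \ref{lemma: Schur-Weyl}(1). It remains to show that $\PP$ is closed under composition if and only if (P3) holds.

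\medskip

Suppose that $\PP$ is closed. Let $q \in V_k$ and $p \in V_l$, where we may assume that $k \geq 1$. Write $q = I_Af$ and $p = I_Bg$ with $f,g \in \PP^\circ$, $|A| = k$ and $|B| = l$. After relabelling, $f$ and $g$ have disjoint sets of players, containing $A$ and $B$ respectively. For $i \in A$, the game $f \circ_i g = g\,\partial_if$ lies in $\PP^\circ$. Its interaction polynomial at $(A \setminus \{i\}) \cup B$ is $qp$, so $qp \in V_{k+l-1}$.

\medskip

Conversely, assume (P3) and let $f,g \in \PP$ have disjoint sets of players. The game $g^\circ = g - \eps(g)x_i$ lies in $\PP^\circ$ and has no variable in common with $\partial_if$. By \eqref{eq: rules}, for every $A$ there is a partition $A = A_1 \sqcup A_2$ with $i \notin A_2$ such that
\[
I_A(g^\circ\,\partial_if) = I_{A_1}g^\circ \cdot I_{A_2 \cup \{i\}}f \in V_{|A_1|}V_{|A_2|+1} \subseteq V_{|A|}~.
\]
Hence $g^\circ\,\partial_if \in \PP^\circ$, and $f \circ_i g \in \PP$ by \eqref{eq: composition}.
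\end{proof}

\begin{corollary}
Let $X$ be a family of games. For $f \in X$, give weight $-1$ to $\Delta f$ and weight $|A|-1$ to $I_Af$, for $A \neq \emptyset$. In the profile of the linear class generated by $X$, the space $V_k$ is spanned by the products of these polynomials of total weight $k-1$, the empty product having weight $0$.
\end{corollary}

\begin{proof}
These spans form a profile by \eqref{eq: rules}, and the associated class contains $X$. Any other profile whose class contains $X$ contains these products: apply (P3) repeatedly, leaving the factors of weight $-1$ for the end.
\end{proof}

\begin{example}\label{example: classes}\leavevmode
\begin{enumerate}
\item The additive games have $V_1 = \R$ and $V_k = 0$ otherwise. The class $\G$ has $V_0 = t(1-t)\R[t]$ and $V_k = \R[t]$ otherwise.
\item The profile $V_0 = 0$, $V_1 = \R$, $V_k = \R[t]$ for $k \geq 2$ defines the class $\Sh$ of games whose polynomials $I_if$ are all constant. Indeed, $\Delta f$ is then affine, hence zero. By \eqref{eq: dimension}, $\Sh(n)$ has codimension $(n-1) + (n-1)(n-2) = (n-1)^2$ in $\G(n)$.
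\item For a real number $\beta \geq 0$, the profile $V_0 = 0$, $V_k = \R[t]^{\leq \beta(k-1)}$ for $k \geq 1$ defines a class $\Sh_\beta$. These classes form a strictly increasing chain, whose union is $\Sh$.
\end{enumerate}
\end{example}

\section{The maximal linear classes}

The goal of this section is to decide when a family of games generates all of them. By (P3), the space $V_1$ is an algebra and $V_0$ is a module over it. The proof consists in finding out how $V_1$ can fail to separate points or tangent vectors of the complex line.

\subsection{The list of classes}
We consider the spaces of games
\[
\begin{aligned}
\FF_c &= \{f \mid \rho_f(c) = 0\} && \text{for } c \in \C~, \\
\DD_c &= \{f \mid I_{ij}f(c) = 0 \text{ for all } i \neq j\} && \text{for } c \in \{0,1\}~, \\
\EE &= \{f \mid I_if(0) = I_if(1) \text{ for all } i\}~.
\end{aligned}
\]
In terms of the coalition function, $\DD_0$ is defined by $v(\{i,j\}) = v(\{i\}) + v(\{j\})$. The space $\DD_1$ is defined by the same condition on the dual game $S \mapsto v(N) - v(N \setminus S)$, and $\EE$ by $v(\{i\}) = v(N) - v(N \setminus \{i\})$. Notice that $\FF_c = \FF_{\bar c}$.

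\medskip

These spaces are linear classes. Set $T = t(1-t)\R[t]$, and let $V_k = \R[t]$ unless otherwise specified. By \eqref{eq: rules}, they are the spaces $\PP_V$ for the following sequences:
\[
\begin{array}{llll}
\FF_c: & V_0 = \{t(1-t)\rho \mid \rho(c) = 0\}~; \\[2pt]
\DD_c: & V_0 = \{p \in T \mid p''(c) = 0\}~, & V_1 = \{p \mid p'(c) = 0\}~, & V_2 = \{p \mid p(c) = 0\}~; \\[2pt]
\EE: & V_0 = \{p \in T \mid p'(0) = p'(1)\}~, & V_1 = \{p \mid p(0) = p(1)\}~.
\end{array}
\]
Conditions (P1) and (P2) are clear. Condition (P3) only has to be checked when $k + l \leq 3$, where it follows from the Leibniz rule and from the vanishing of $V_0$ at $0$ and $1$.

\subsection{The completeness theorem}

\begin{lemma}\label{lemma: unramified}
Let $V$ be a profile and let $c \in \C$. If some $p \in V_0$ satisfies $p(c) \neq 0$, then some $q \in V_1$ satisfies $q'(c) \neq 0$.
\end{lemma}

\begin{proof}
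Since $\deg p \geq 2$, the element $p'$ of $V_1$ is not constant. Choose a non-constant $q \in V_1$ such that the order of vanishing $e$ of $q'$ at $c$ is minimal. If $e \geq 1$, then $pq' \in V_0V_2 \subseteq V_1$ is not constant and its derivative has order $e-1$ at $c$, a contradiction.
\end{proof}

\begin{theorem}\label{thm: completeness}
A family of games generates $\G$ as a linear class if and only if it is contained in none of the classes $\FF_c$ for $c \in \C$, $\DD_0$, $\DD_1$ and $\EE$. These are exactly the maximal proper linear classes.
\end{theorem}

\begin{proof}
The listed classes are proper. Let $\PP_V$ be a linear class contained in none of them, and let us show that it equals $\G$. Since it is contained in no $\FF_c$, the greatest common divisor of $V_0$ is $t(1-t)$.

\medskip

$\triangleright$ \emph{Tangent vectors.} For every $c \in \C$, there is $q \in V_1$ with $q'(c) \neq 0$. For $c \notin \{0,1\}$, this is Lemma \ref{lemma: unramified}. For $c \in \{0,1\}$, choose $p \in V_0$ with a simple zero at $c$. Since $\PP_V \not\subseteq \DD_c$, there is $h \in V_2$ with $h(c) \neq 0$, and we take $q = ph$.

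\medskip

$\triangleright$ \emph{Points.} Suppose that $a \neq b$ are complex numbers such that $q(a) = q(b)$ for all $q \in V_1$. Since $\PP_V \not\subseteq \EE$, we may assume that $a \notin \{0,1\}$. Choose $p \in V_0$ with $p(a) \neq 0$, and let $d \geq 2$ be its degree. Then $1 \in V_d$ by (P2). So, for every $g \in V_0$, the algebra $V_1$ contains
\[
p^{d-2}g \qquad \text{and} \qquad p^{k-1}g^{(k)} \quad \text{for all } k \geq 1~.
\]
Taking $g = p$ in the first element shows that $p(b) \neq 0$ and that $\zeta = p(a)/p(b)$ satisfies $\zeta^{d-1} = 1$. Evaluating all these elements at $a$ and $b$ now gives
\[
g^{(k)}(b) = \zeta^{k-1}g^{(k)}(a) \qquad \text{for all } k \geq 0~.
\]
By Taylor's formula, the affine map $\gamma(t) = a + \zeta(t-b)$ satisfies $g \circ \gamma = \zeta g$ for all $g \in V_0$. It therefore permutes the common zeros $0$ and $1$ of $V_0$. It is not the identity, because $\gamma(b) = a$. Hence $\gamma(t) = 1-t$ and $\zeta = -1$. But then every $g \in V_0$ vanishes at $1/2$, a contradiction.

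\medskip

$\triangleright$ \emph{Conclusion.} Let $B \subseteq \C[t]$ be the complexification of $V_1$. It contains a non-constant polynomial, so $\C[t]$ is a finite $B$-module. For every maximal ideal $\mathfrak m$ of $B$, the ideal $\mathfrak m\C[t]$ is proper, and by the previous two steps it has a single zero, which is simple. Thus $\C[t] = B + \mathfrak m\C[t]$, and Nakayama's lemma gives $B = \C[t]$. So $V_1 = \R[t]$, and $V_k = \R[t]$ for all $k \geq 1$ by (P2). Finally, $V_0$ is an ideal by (P3), hence $V_0 = T$ and $\PP_V = \G$.

\medskip

$\triangleright$ \emph{Maximality.} It remains to see that there is no strict inclusion between the listed classes. This is clear among the $\FF_c$. The spaces $V_1$ of $\DD_0$, $\DD_1$ and $\EE$ are three distinct hyperplanes, whereas $V_1 = \R[t]$ for $\FF_c$. Lastly, none of these three classes lies in some $\FF_c$. Indeed, $\rho_f$ takes the values $1+t$ and $t^2$ on $\DD_0$, the values $2-t$ and $(1-t)^2$ on $\DD_1$, and the values $1-2t$ and $t(1-t)$ on $\EE$.
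\end{proof}

\begin{corollary}
A single game $f$ generates $\G$ as a linear class if and only if $\rho_f$ is a non-zero constant.
\end{corollary}

\begin{proof}
If $\rho_f$ is a non-zero constant, then $t(1-t) \in V_0$ and $1-2t \in V_1$. So $V_1 = \R[t]$ and $V_0 = T$. Otherwise, $\rho_f$ has a complex zero $c$, and $f \in \FF_c$.
\end{proof}

\begin{example}
Let $M_n$ be the majority game on an odd number $n$ of players, and let $u = x_1x_2x_3$. We compute that
\[
\rho_{M_3} = 2t-1~, \qquad \rho_{M_5} = (1-2t)(3t^2-3t-1)~, \qquad \rho_u = -(1+t)~.
\]
So $M_3$ is not in the linear class generated by $M_5$. Neither $M_3$ nor $u$ generates $\G$, but together they do: the polynomials $\rho_{M_3}$ and $\rho_u$ are coprime, $M_3 \notin \DD_0 \cup \DD_1$, and $u \notin \EE$.
\end{example}

\section{The growth of suboperads of games}

In this section, we compute the asymptotic dimension of every linear class. The main step holds for suboperads in which null players cannot be deleted, so we begin in this generality.

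\medskip

Let $\QQ$ be a linear suboperad which contains the additive games. Inserting a game in place of the dictator of a $2$-player dictator game adds a null player to it, so $\QQ(n) \subseteq \QQ(n+1)$. The union of the spaces $\QQ(n)$ is then a linear class, whose profile we denote by $V$. Beware that its $n$-player component may be larger than $\QQ(n)$. We write $\QQ^\circ(n) = \QQ(n) \cap \ker\eps$.

\begin{definition}[Affine symmetries]
The group $\Aff(\QQ)$ consists of the maps $\gamma(t) = at+b$, with $a \in \C^\times$ and $b \in \C$, such that
\[
f(\gamma x_1,\ldots,\gamma x_n) = af(x_1,\ldots,x_n) + b\,\eps(f) \qquad \text{for all } n \text{ and all } f \in \QQ(n)~.
\]
\end{definition}

For a normalized game, this says that $f$ commutes with $\gamma$. The condition always holds for additive games, so it is enough to test it on $\QQ^\circ$. Comparing the interaction polynomials of both sides, we find that
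\begin{equation}\label{eq: symmetry}
\gamma \in \Aff(\QQ) \iff a^{k-1}\,p \circ \gamma = p \quad \text{for all } k \text{ and all } p \in V_k~.
\end{equation}

\subsection{The algebra of multipliers}
We denote by $\otimes$ the product of polynomials in disjoint sets of variables, and we set
\[
L(n) = \{h \in \M(n) \mid h \otimes \QQ^\circ(n') \subseteq \QQ^\circ(n+n') \text{ for all } n' \geq 1\}~, \qquad L_{k,e} = L(2k+e)[k]~.
\]
The space $L(n)$ is an $\Sy_n$-submodule which contains $1$, and $L(n) \otimes L(n') \subseteq L(n+n')$. By \eqref{eq: composition}, it contains $\partial_{n+1}f$ for every $f \in \QQ(n+1)$. We have
\begin{equation}\label{eq: multipliers}
L_{k,e} \subseteq \QQ^\circ(2k+e+2)[k+1] \qquad \text{and} \qquad V_{k+1} = \bigcup_{e \geq 0} L_{k,e}~.
\end{equation}
Indeed, the first inclusion follows from $\kappa_{k+1}((x_1-x_2) \otimes h) = 2\kappa_k(h)$, and it gives $L_{k,e} \subseteq V_{k+1}$. Conversely, an element $I_{[k+1]}f = I_{[k]}(\partial_{k+1}f)$ of $V_{k+1}$ is the image under $\kappa_k$ of a relabelling of $\partial_{k+1}f$, once enough null players have been added.

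\medskip

We regard the elements of $L_{k,e}$ both as polynomials in $t$ and as binary forms of degree $e$. For forms $F$ and $G$ of degrees $e$ and $e'$, and for $j \leq \min(e,e')$, the classical \emph{transvectant}
\[
(F,G)_j = \sum_{i=0}^j (-1)^i\binom{j}{i}\, \partial_x^{j-i}\partial_y^iF \cdot \partial_x^i\partial_y^{j-i}G
\]
is a form of degree $e+e'-2j$. It is bilinear and $\SL_2$-equivariant, see \cite[Chapter 5]{Olv99}.

\begin{lemma}\label{lemma: transvectants}
If $F \in L_{k,e}$ and $G \in L_{k',e'}$, then $(F,G)_j \in L_{k+k'+j,\,e+e'-2j}$. In particular, $L_{k,e}L_{k',e'} \subseteq L_{k+k',e+e'}$, and $L_{k,e}' \subseteq L_{k+1,e-1}$ for $e \geq 1$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lemma: Schur-Weyl}(2) to the equivariant map $h \otimes h' \mapsto (\kappa_kh,\kappa_{k'}h')_j$. The two special cases are $(F,G)_0 = FG$ and $(F,y)_1 = \partial_xF$, where $y \in L_{0,1}$.
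\end{proof}

\begin{proposition}\label{prop: sandwich}
Suppose that some $f \in \QQ(n_0)$ has degree greater than $(n_0+1)/2$. Then there are $c \in \R$, a positive integer $m$, a positive multiple $r$ of $m$ and an integer $M \geq 0$ such that the spaces
\[
Z_k = \operatorname{span}\{(t-c)^d \mid d + k \equiv 1 \bmod m\}
\]
have the following properties.
\begin{enumerate}
\item We have $V_k \subseteq Z_k$ for all $k \geq 0$.
\item We have $1 \in L_{r,0}$, and $L_{k,e} = Z_{k+1}^{\leq e}$ whenever $k \geq M + (r-1)e$.
\item The group $\Aff(\QQ)$ consists of the maps $t \mapsto c + a(t-c)$ with $a^m = 1$.
\end{enumerate}
\end{proposition}

\begin{proof}
$\triangleright$ \emph{Construction of a linear form.} Some derivative of $f$ gives an element of $L(n_0-1)$ of degree greater than $(n_0-1)/2$. By Lemma \ref{lemma: Schur-Weyl}(4), some $L_{k,e}$ contains a polynomial of degree $d > e/2$. Set $\mu = e-d$, so that $\mu < d$. Differentiating $d-\mu-1$ times, we obtain $F \in L_{k_1,2\mu+1}$ of degree $\mu+1$ in $t$. Then $G = \partial_xF \in L_{k_1+1,2\mu}$ has degree $\mu$ in $t$. The transvectant $(F,G)_{2\mu}$ is a linear form. Since the derivatives of order $2\mu$ of $G$ are constants, its coefficient of $x$ is
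\[
\partial_x(F,G)_{2\mu} = (G,G)_{2\mu} = (-1)^\mu\binom{2\mu}{\mu}\big(\partial_x^\mu\partial_y^\mu G\big)^2 \neq 0~.
\]
Only the term $i = \mu$ contributes here, because $\partial_x^{\mu+1}G = 0$. Thus there are $c \in \R$ and $r \geq 1$ such that $s = t-c$ lies in $L_{r-1,1}$. Differentiating once more gives $1 \in L_{r,0}$.

\medskip

The set $H = \{k \mid 1 \in L_{k,0}\}$ is a submonoid of $\mathbb{N}$ which contains $r$. Let $m$ be its greatest common divisor, and choose $M$ such that $H$ contains every multiple of $m$ which is at least $M$.

\medskip

$\triangleright$ \emph{Upper bound.} Let $p \in L_{k,e}$, and suppose that the coefficient of $s^d$ in $p$ is non-zero. By Lemma \ref{lemma: transvectants}, $s^{e-d} \in L_{(r-1)(e-d),e}$. The corresponding form is $(x-cy)^{e-d}y^d$, and its $e$-th transvectant with $p$ is a non-zero multiple of this coefficient. This is immediate for $c = 0$, and follows in general by equivariance. Therefore
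\[
k + (r-1)(e-d) + e = k + d + r(e-d) \in H~,
\]
and $m$ divides $k+d$. So $L_{k,e} \subseteq Z_{k+1}$, which proves (1) for $k \geq 1$ by \eqref{eq: multipliers}. Since $1 \in V_{r+1}$, we also have $V_0 \subseteq V_r \subseteq Z_r = Z_0$.

\medskip

$\triangleright$ \emph{Lower bound.} Let $k \geq M + (r-1)e$, and let $d \leq e$ be such that $m$ divides $k+d$. Then $k-(r-1)d$ is a multiple of $m$ which is at least $M$, so it lies in $H$. Hence
\[
s^d \in L_{k-(r-1)d,\,0}\; L_{(r-1)d,\,d}\; L_{0,\,e-d} \subseteq L_{k,e}~.
\]
This proves (2).

\medskip

$\triangleright$ \emph{Symmetries.} The maps in (3) lie in $\Aff(\QQ)$ by (1) and \eqref{eq: symmetry}. Conversely, let $\gamma(t) = at+b$ be a symmetry. Applying \eqref{eq: symmetry} to $1 \in V_{k+1}$ for $k \in H$ gives $a^m = 1$. Applying it to $s \in V_r$ gives $\gamma(c) = c$.
\end{proof}

\begin{lemma}\label{lemma: conductor}
In the situation of Proposition \ref{prop: sandwich}, suppose that some $L_{0,e_0}$ with $e_0 \geq 1$ contains a polynomial of degree exactly $e_0$. Then there is an integer $K$ such that $L_{k,e} = Z_{k+1}^{\leq e}$ for all $k \geq K$ and all $e$.
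\end{lemma}

\begin{proof}
Consider the bigraded subalgebras
\[
L = \bigoplus_{k,e} L_{k,e}\,z^k ~\subseteq~ \widetilde Z = \bigoplus_{k,e} Z_{k+1}^{\leq e}\,z^k
\]
of $\R[x,y,z]$, where the coefficients are regarded as forms of degree $e$. The algebra $L$ contains $y$, $z^r$ and a form $F$ of positive degree which is not divisible by $y$. The ring $\R[x,y,z]$ is a finite module over $\R[y,F,z^r]$, hence so is $\widetilde Z$. By Proposition \ref{prop: sandwich}(2), each element of $\widetilde Z$ is sent into $L$ by some power of $z^r$. So a single power $z^K$ of $z^r$ satisfies $z^K\widetilde Z \subseteq L$. We conclude because $Z_k$ only depends on $k$ modulo $m$.
\end{proof}

\subsection{The asymptotic dimension}
Let $N_m(n)$ be the number of subsets of $[n]$ whose size is congruent to $1$ modulo $m$.

\begin{theorem}\label{thm: growth}
Let $\QQ$ be a linear suboperad which contains the additive games and, for some $n_0$, an $n_0$-player game of degree greater than $(n_0+1)/2$. Then $\Aff(\QQ)$ is cyclic of some finite order $m$, and there is $\lambda < 2$ such that
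\[
\dim\QQ(n) = \frac{2^n}{m} + O(\lambda^n)~.
\]
If this game has degree $n_0$, then $|N_m(n) - \dim\QQ(n)|$ is bounded by a polynomial in $n$.
\end{theorem}

\begin{proof}
We use the notation of Proposition \ref{prop: sandwich}. Under Proposition \ref{prop: reconstruction}, the sequence $(Z_k)$ corresponds to the span of the products $\prod_{i \in A}(x_i-c)$ with $|A| \equiv 1 \bmod m$. Its $n$-player component has dimension $N_m(n)$. Therefore
\begin{equation}\label{eq: codimension}
N_m(n) - \dim\QQ^\circ(n) = \sum_{0 \leq k \leq n/2} w_{n,k}\Big(\dim Z_k^{\leq n-2k} - \dim\QQ^\circ(n)[k]\Big)~,
\end{equation}
and the $k$-th term lies between $0$ and $(n+1)\binom{n}{k}$. By \eqref{eq: multipliers} and Proposition \ref{prop: sandwich}(2), this term vanishes as soon as $k-1 \geq M + (r-1)(n-2k)$. The remaining terms have $k < \alpha n + M + 1$, where $\alpha = (r-1)/(2r-1) < 1/2$. So the sum is $O(\lambda^n)$ for some $\lambda < 2$. Moreover, $N_m(n) = \frac1m\sum_{a^m=1}a^{-1}(1+a)^n$, which proves the first claim.

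\medskip

If $f \in \QQ(n_0)$ has degree $n_0 \geq 2$, then $I_{n_0}f \in L_{0,n_0-1}$ has degree $n_0-1$. By Lemma \ref{lemma: conductor}, only the terms with $k \leq K$ remain in \eqref{eq: codimension}.
\end{proof}

\begin{corollary}\label{cor: one game}
Let $f$ be a normalized $n_0$-player game of degree greater than $(n_0+1)/2$, and let $m$ be the number of complex affine bijections which commute with $f$. The iterated compositions of copies of $f$ on subsets of $[n]$, including the trivial ones $x_i$, span a space of dimension $2^n/m + O(\lambda^n)$ for some $\lambda < 2$.
\end{corollary}

\begin{proof}
These spans form a linear suboperad which contains the additive games. A map which commutes with $f$ commutes with its iterated compositions, so Theorem \ref{thm: growth} applies with this value of $m$.
\end{proof}

\begin{example}
For the majority game $M_{2j+1}$ with $j \geq 1$, the derivative of $I_\emptyset M_{2j+1}$ is a non-zero multiple of $(t(1-t))^j$. So the game has degree $2j+1$. It commutes with $1-t$, hence $c = 1/2$ and $m$ is even. The coefficient of $(t-1/2)^2$ in $(t(1-t))^j \in V_1$ is non-zero, hence $m = 2$. The iterated compositions of $M_{2j+1}$ thus span a subspace of polynomially bounded codimension in the space of constant-sum games, which has dimension $2^{n-1}$.
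\end{example}

\begin{remark}[The threshold is sharp]
By \eqref{eq: composition}, the $n$-player games of degree at most $(n+1)/2$ form a linear suboperad. It contains $x_1x_2$ in arity $3$, so its symmetry group is trivial. Its dimension is nevertheless asymptotic to $2^n/2$.
\end{remark}

\subsection{A Lagrange theorem for linear classes}

\begin{theorem}\label{thm: Lagrange}
Every linear class $\PP$ is of exactly one of the following types.
\begin{enumerate}
\item It is the class of additive games, $\Aff(\PP)$ is the whole affine group, and $\dim\PP(n) = n$.
\item For some $m \geq 1$, $\Aff(\PP) = \{t \mapsto at+b \mid a^m = 1\}$ and $\dim\PP(n) \sim \frac1m\binom{n}{\lfloor n/2\rfloor}$.
\item For some $m \geq 1$, $\Aff(\PP)$ is cyclic of order $m$ and $\dim\PP(n) \sim 2^n/m$.
\end{enumerate}
If $\PP \not\subseteq \Sh$, then $\PP$ is of type \textup{(3)} and $N_m(n) - \dim\PP(n)$ is a quasi-polynomial for $n$ large. For any linear classes $\PP_1 \subseteq \PP_2$, the ratio $\dim\PP_2(n)/\dim\PP_1(n)$ tends to $[\Aff(\PP_1):\Aff(\PP_2)]$.
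\end{theorem}

\begin{proof}
Let $V$ be the profile of $\PP$, and suppose first that some $V_k$ contains a non-constant polynomial. We may assume that $k \geq 1$, since a non-zero element of $V_0$ has a non-constant derivative. By squaring, we find $p \in V_l$ of degree $d \geq 2$, where $l = 2k-1$. The game $\iota_{2l+d,l}(p)$ is in $\PP$ and has degree $l+d > (2l+d+1)/2$. By Theorem \ref{thm: growth}, $\PP$ is of type (3).

\medskip

Suppose now that $V_k \subseteq \R$ for all $k$. Then $V_0 = 0$, and $H = \{k \geq 0 \mid 1 \in V_{k+1}\}$ is a submonoid of $\mathbb{N}$. If $H = \{0\}$, we are in case (1). Otherwise, let $m$ be the greatest common divisor of $H$. The group is given by \eqref{eq: symmetry}. By \eqref{eq: dimension}, $\dim\PP(n)$ differs by a polynomially bounded amount from the sum of the $w_{n,k}$ with $k \equiv 1 \bmod m$. We have
\[
(n+1)\,w_{n,k} = (n+1-2k)\binom{n+1}{k} \leq \sum_{j=k}^{n+1-k}\binom{n+1}{j} \leq 2^{n+1}~,
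\]
and the first equality shows that $w_{n,k}$ is log-concave in $k$, hence unimodal. So its sums over two consecutive residue classes differ by at most $2\max_kw_{n,k} = O(2^n/n)$. The total sum is $\binom{n}{\lfloor n/2\rfloor}$, which has order $2^n/\sqrt n$. Thus $\PP$ is of type (2).

\medskip

If $\PP \not\subseteq \Sh$, then $V_1$ contains a polynomial $q$ of degree $e \geq 1$, so $\PP$ is of type (3). Its polarization in $e$ variables satisfies $I_A\tilde q \in V_{|A|+1}$ for all $A$. By \eqref{eq: rules}, (P3) and Theorem \ref{thm: classification}, we get $\tilde q \in L(e)$, so $q \in L_{0,e}$. By Lemma \ref{lemma: conductor}, only the terms with $k \leq K$ remain in \eqref{eq: codimension}, where $\PP^\circ(n)[k] = V_k^{\leq n-2k}$. The sets of degrees which occur in $V_k$ and in $Z_k$ are stable under adding $e$ and $m$ respectively, so they are eventually periodic. Each of these terms is thus eventually a quasi-polynomial in $n$.

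\medskip

The last claim follows from the list. If $\PP_1$ and $\PP_2$ are both of type (2) or both of type (3), the limit and the index are $m_1/m_2$. If their types differ, both are infinite.
\end{proof}

\section{The aggregation of linear values}

In this section, we determine the linear values which commute with composition on a given linear class. We then relate the case of the Shapley value to finite generation.

\subsection{Compositional values}
Let $f$ and $g$ be games on disjoint sets of players $A$ and $B$, and let $i \in A$. For $j \in B$ and $a \in A \setminus \{i\}$, formula \eqref{eq: composition} gives
\begin{equation}\label{eq: chain rule}
I_j(f \circ_i g) = I_if \cdot I_jg~, \qquad I_a(f \circ_i g) = \eps(g)\,I_af + \Delta g \cdot I_{ai}f~.
\end{equation}
The \emph{partial tensor product} of \cite{LMRL} is the composition of additive games, viewed as vectors. For $\xi \in \C^A$ and $\eta \in \C^B$, it is given by $(\xi \otimes_i \eta)_j = \xi_i\eta_j$ and $(\xi \otimes_i \eta)_a = \xi_a\sum_{j \in B}\eta_j$.

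\begin{definition}[Compositional value]
A \emph{compositional value} on a linear class $\PP$ is a family of $\R$-linear $\Sy_n$-equivariant maps $\Phi: \PP(n) \to \C^n$ which send $x_i$ to the $i$-th basis vector and satisfy $\Phi(f \circ_i g) = \Phi(f) \otimes_i \Phi(g)$.
\end{definition}

For $c \in \C$, we set $\Phi^c(f) = (I_if(c))_i$. For $c \in [0,1]$ these are the binomial semivalues, and $\Phi^{1/2}$ is the Banzhaf value.

\begin{theorem}\label{thm: values}
The compositional values on a linear class $\PP_V$ are exactly the maps $\Phi^c$, where $c \in \C$ is such that $p(c) = p'(c) = 0$ for all $p \in V_0$.
\end{theorem}

\begin{proof}
Write $\PP = \PP_V$. We have $\sum_jI_jg = \eps(g) + (\Delta g)'$. So, by \eqref{eq: chain rule}, $\Phi^c$ is compositional if and only if
\[
p(c)\,I_{ai}f(c) = p'(c)\,I_af(c) \qquad \text{for all } p \in V_0,\ f \in \PP \text{ and } a \neq i~.
\]
The stated condition is therefore sufficient. Conversely, taking $f = x_a$ gives $p'(c) = 0$. If $p(c) \neq 0$, it follows that $V_2$ vanishes at $c$. This contradicts Lemma \ref{lemma: unramified}, since $V_1' \subseteq V_2$.

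\medskip

Now let $\Phi$ be any compositional value. Inserting $f$ into a dictator game shows that adding a null player to $f$ appends a zero to $\Phi(f)$. Let $n \geq 2$. Since $W_{n,1} \cong \R^n/\R(1,\ldots,1)$, Lemma \ref{lemma: Schur-Weyl}(1) shows that the equivariant maps $\PP(n) \to \C^n/\C(1,\ldots,1)$ form a complex vector space of dimension $\dim\PP(n)[1]$. Each $\R$-linear map $\ell: \PP(n)[1] \to \C$ defines such a map, whose coordinates have differences $\ell(I_if - I_jf)$. This assignment is injective, hence bijective. So there is a unique $\ell_n$ such that
\[
\Phi_i(f) - \Phi_j(f) = \ell_n(I_if - I_jf) \qquad \text{for all } f \in \PP(n)~.
\]
By uniqueness, the maps $\ell_n$ glue to a map $\ell: V_1 \to \C$. Taking for $j$ a null player gives $\Phi_i(f) = \ell(I_if)$, and in particular $\ell(1) = 1$. By the first formula of \eqref{eq: chain rule}, $\ell$ is a morphism of $\R$-algebras. Either $V_1 = \R$ or $\R[t]$ is integral over $V_1$. In both cases, $\ell$ extends to a morphism $\R[t] \to \C$, which is the evaluation at some $c$. Hence $\Phi = \Phi^c$.
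\end{proof}

\begin{remark}
The formula for the Banzhaf index of a composite game stated in Theorem E of the arXiv version of \cite{LMRL} does not agree with \eqref{eq: chain rule}. When the quotient game is the unit, it would identify the Banzhaf value with $2^{1-n}$ times the Shapley value, which fails for a $2$-player dictator game. We do not use it.
\end{remark}

\subsection{The Shapley value and finite generation}
Recall from \cite{Owe72} that the Shapley value is given by $\phi_i(f) = \int_0^1I_if(t)\,dt$. A linear class is \emph{finitely generated} if it is generated, as a linear class, by finitely many games.

\begin{theorem}\label{thm: Shapley}
The class $\Sh$ is not finitely generated. For a linear class $\PP$, the following are equivalent.
\begin{enumerate}
\item The Shapley value is compositional on $\PP$.
\item The class $\PP$ is contained in $\Sh$.
\item The class $\PP$ is contained in a linear class which is not finitely generated.
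\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1), and insert a copy of $f \in \PP$ at the player $i$ of $f$. By \eqref{eq: chain rule}, the Shapley value of the copy of $i$ is $\int_0^1(I_if)^2$, and it must equal $(\int_0^1I_if)^2$. So $I_if$ is constant, which proves (2). Conversely, on $\Sh$ we have $\phi = \Phi^c$ for every $c$, and $V_0 = 0$. Thus (2) implies (1) by Theorem \ref{thm: values}.

\medskip

The class $\Sh$ is the union of the strictly increasing chain $\Sh_1 \subset \Sh_2 \subset \cdots$ of Example \ref{example: classes}. It is therefore not finitely generated, and (2) implies (3).

\medskip

It remains to show that a linear class $\PP_V \not\subseteq \Sh$ is finitely generated. There is $q \in V_1$ of degree $d \geq 1$, and $1 \in V_{d+1}$ by (P2). By (P3), the space
\[
R = \bigoplus_{k \geq 0}V_k\,z^{k-1} \subseteq z^{-1}\R[t,z]
\]
is a graded submodule over the noetherian ring $\R[q,z^d]$. The module $z^{-1}\R[t,z]$ is finite over this ring, so $R$ has finitely many generators $p_jz^{k_j-1}$ with $p_j \in V_{k_j}$. Each of the elements $p_j \in V_{k_j}$, $q \in V_1$ and $1 \in V_{d+1}$ is the corresponding interaction polynomial of a game in $\PP_V^\circ$. By (P3), the linear class generated by these finitely many games has profile $V$. It equals $\PP_V$ by Theorem \ref{thm: classification}.
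\end{proof}

\end{document}
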